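\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb,mathrsfs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cont}[1]{\stackrel{#1}{\frown}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bm}{\mathbf{m}}

\begin{document}

\title{Orthogonal gradients and freeness on Wigner chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that two self-adjoint multiple Wigner integrals, of any orders, are free as soon as the tensor-valued pairing of their free Malliavin gradients vanishes. The same holds for joint limits in law, when the orders are fixed and the pairing tends to zero in $L^2$. This was known for fully symmetric kernels, and its analogue for Wiener-It\^o integrals is false. The proof shows that the two kernels consist of loops based at different vertices of a quiver, although they may involve exactly the same variables. For two finite sums of Wigner integrals, one of them self-adjoint with real kernels, the pairing vanishes if and only if the sums involve orthogonal sets of variables. Counterexamples show that freeness can fail for two finite sums with complex kernels, and for two infinite sums with real kernels.
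\end{abstract}
\maketitle

\section{Introduction}

Two linear functionals of a Brownian motion $W$ are independent exactly when their gradients are orthogonal. In the higher Wiener chaoses, only half of this statement survives. Here $D$ denotes the Malliavin derivative.

\begin{theorem}[\"Ust\"unel and Zakai \cite{UZ}, 1989]
If two multiple Wiener-It\^o integrals $F$ and $G$ are independent, then $\langle DF,DG\rangle_{L^2(\R_+)}=0$ almost surely. The converse is false.
\end{theorem}

In free probability, the corresponding objects are the multiple Wigner integrals $I_n(f)$ and the free gradient $\nabla$ of Biane and Speicher \cite{BS}. The pairing $\langle\nabla F,\nabla G\rangle$ now takes its values in a tensor product, and it retains enough information to restore the missing implication for a particular class of kernels.

\begin{theorem}[Bourguin and Nourdin \cite{BN}, 2017]\label{thmBN}
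Let $f\in L^2(\R_+^n)$ and $g\in L^2(\R_+^m)$ be fully symmetric, that is, real-valued and invariant under all permutations of their variables. Then the freeness of $I_n(f)$ and $I_m(g)$ is equivalent to each of the two conditions
\[
f\cont{1}g=0,\qquad\qquad \langle\nabla I_n(f),\nabla I_m(g)\rangle=0.
\]
\end{theorem}

Symmetry of the kernel costs nothing for a Wiener-It\^o integral, but it is a strong restriction for a Wigner integral. The operator $I_n(f)$ is self-adjoint whenever $f$ is \emph{mirror-symmetric}, meaning that $f(t_1,\ldots,t_n)=\overline{f(t_n,\ldots,t_1)}$. An example in \cite[Section 3.1]{BN} shows that, for such kernels, $f\cont{1}g=0$ no longer implies freeness. Since the gradient criterion is deduced in \cite{BN} from the contraction criterion, one may expect it to break down too. The question we address is whether it does: \emph{are two self-adjoint Wigner integrals with orthogonal gradients always free?}

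We have not found this question in the literature. The passage from symmetric to mirror-symmetric kernels has mostly been studied for semicircular approximation, following the fourth moment theorem of \cite{KNPS}.

In \cite{BC}, semicircular convergence is characterized, for symmetric kernels, by the convergence of $\langle\nabla F,\nabla F\rangle$ to a constant. The same reference shows that this characterization fails for mirror-symmetric kernels.

In \cite{Ce}, a quantitative fourth moment theorem is nevertheless obtained for all mirror-symmetric kernels. Multidimensional approximations are treated in \cite{Di}, and sums of two chaoses in \cite{CL}.

In \cite{NPS}, componentwise semicircular convergence of Wigner integrals with converging covariances is shown to imply joint convergence. This yields asymptotic freeness for mirror-symmetric kernels when the limits are semicircular and uncorrelated.

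In \cite{NR} and \cite{BTZ}, asymptotic and approximate independence of Wiener-It\^o integrals are studied without any Gaussian limit. The hypotheses there bear on the contractions, or equivalently on the covariance of the squares.

The present paper answers the question positively. Theorem \ref{main} states that a self-adjoint Wigner integral $F$ is free from every finite sum $G$ of Wigner integrals such that $\langle\nabla F,\nabla G\rangle=0$. The reason is different from the one behind Theorem \ref{thmBN}, where $F$ and $G$ turn out to depend on orthogonal sets of semicircular variables. For general kernels the terms of the pairing can cancel one another, and $F$ and $G$ can depend on the very same variables (Example \ref{linked}). We prove that the variables can always be organized as the arrows of a quiver with two vertices, so that $F$ consists of loops at one vertex and $G$ of loops at the other. This forces freeness. For real kernels no arrow joins the two vertices, which leads to a necessary and sufficient condition valid for finite sums (Theorem \ref{real}).

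Our second result, Theorem \ref{asymp}, is the asymptotic version for integrals of fixed orders. It makes no assumption on the limiting marginal laws, and removes the symmetry hypothesis from the sufficiency part of the criterion in \cite[Section 4.3]{BN}. Without symmetry, freeness does not imply orthogonality of the gradients (Remark \ref{converse}), so sufficiency is the only half that can be extended.

Section 2 fixes the notation and expresses the pairing in terms of the kernels. Sections 3 and 4 deal with freeness and asymptotic freeness, respectively. Section 5 gives two counterexamples in which neither variable lies in a fixed chaos. Three auxiliary lemmas are proved in Section 6.

\section{Preliminaries}

\subsection{Wigner integrals and free gradient operator}
We refer to \cite{NS} for free probability and to \cite{BS,KNPS} for the facts recalled here. Let $(\mathscr A,\varphi)$ be a tracial $W^*$-probability space carrying a free Brownian motion. Unital subalgebras are \emph{free} if $\varphi$ vanishes on every product of centered elements in which neighbouring factors come from different subalgebras. Convergence in law means convergence of all joint moments.

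Let $H=L^2(\R_+;\C)$, so that $H^{\otimes n}=L^2(\R_+^n)$. Inner products are linear in the first argument. The Wigner integrals $I_n\colon H^{\otimes n}\to\mathscr A$ are $L^2$-isometries with mutually orthogonal ranges. They satisfy $I_n(f)^*=I_n(f^*)$, where $f^*(t_1,\ldots,t_n)=\overline{f(t_n,\ldots,t_1)}$, and
\begin{equation}\label{product}
I_n(f)I_m(g)=\sum_{p=0}^{n\wedge m}I_{n+m-2p}\big(f\cont{p}g\big).
\end{equation}
The nested contractions $\cont{p}$ are recalled in Definition \ref{defbr}. For a finite sum $f=\sum_n f_n$ with $f_n\in H^{\otimes n}$, we write $I(f)=\sum_nI_n(f_n)$. These operators form a $*$-algebra $\mathscr W$.

The product and the involution of $\mathscr M=\mathscr A\,\overline\otimes\,\mathscr A^{\rm op}$ are
\[
(A\otimes B)\,\sharp\,(C\otimes D)=AC\otimes DB,\qquad (A\otimes B)^*=A^*\otimes B^*.
\]
The free gradient is the closable operator with values in $\mathscr B_2=L^2(\R_+;L^2(\mathscr M))$ which is bounded on each chaos and satisfies
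\[
\nabla_tI_n(x_1\otimes\cdots\otimes x_n)=\sum_{i=1}^nx_i(t)\,I_{i-1}(x_1\otimes\cdots\otimes x_{i-1})\otimes I_{n-i}(x_{i+1}\otimes\cdots\otimes x_n).
\]
We use the pairing of \cite{BN}, abbreviated as
\[
\Gamma(F,G)=\langle\nabla F,\nabla G\rangle=\int_{\R_+}\nabla_tF\,\sharp\,(\nabla_tG)^*\,dt.
\]
The map $\langle\cdot,\cdot\rangle$ is continuous from $\mathscr B_2\times\mathscr B_2$ to $L^1(\mathscr M)$. We say that $F$ and $G$ have \emph{orthogonal gradients} when $\Gamma(F,G)=0$.

\subsection{Words and brackets}
Passing to the limit in Section 4 will produce variables of different weights, so we work from the start with a graded space in place of $H$.

An \emph{alphabet} is a complex Hilbert space $K=\bigoplus_{p\geq1}K_p$ with an antiunitary involution $x\mapsto\bar x$ preserving each $K_p$. The elements of $K_p$ are the \emph{letters of weight $p$}. The basic example is $K=K_1=H$ with complex conjugation. We set $T^0(K)=\C$ and
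\[
T^n(K)=\bigoplus_{n_1+\cdots+n_r=n}K_{n_1}\otimes\cdots\otimes K_{n_r},
\]
with Hilbert tensor products, and we let $T(K)$ be the algebraic direct sum of the $T^n(K)$. Elements of $T^n(K)$ are called \emph{homogeneous} of weight $n$. The sequence $\bn=(n_1,\ldots,n_r)$ is a \emph{shape}, and $f_\bn$ is the corresponding component of $f$. If an operator $A$ on $K$ preserves weights, $A^{(i)}$ denotes its action on the $i$-th tensor factor, and $\bar A$ is the operator $x\mapsto\overline{A\bar x}$.

Tensor products in $T(K)$ are written by juxtaposition. A \emph{word} is a product $w=x_1\cdots x_r$ of letters. Its weight is $|w|$ and its adjoint is $w^*=\bar x_r\cdots\bar x_1$. The empty word is $1$. For words $w,w'$ we put
\[
(w,w')=\langle w,w'^*\rangle .
\]
This bilinear form vanishes unless the two shapes are the reverse of each other, in which case $(x_1\cdots x_r,\,y_r\cdots y_1)=\prod_i(x_i,y_i)$. For an orthogonal projection $P$ on $K$ we have $(x,Py)=(\bar Px,y)$.

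The \emph{slices} in $E$ of a tensor $z\in E\otimes E'$ are the vectors $(\mathrm{id}\otimes\langle\cdot,\xi\rangle)z$ with $\xi\in E'$. A closed subspace $L\subset E$ contains all of them if and only if $z\in L\otimes E'$. The \emph{linear support} $V(f)\subset K$ of $f\in T(K)$ is the closed span of the slices of all the $f_\bn$ in all their single tensor factors.

\begin{definition}\label{defbr}
Let $f$ and $g$ be words. For $p\geq0$, set $f\cont{p}g=(w,w')\,uv'$ if $f=uw$ and $g=w'v'$ with $|w|=|w'|=p$, and $f\cont{p}g=0$ if the words cannot be cut in this way. Let $\kappa=\bar\kappa$ be an additional unit letter of weight one, orthogonal to $K$. For $p\geq1$, the \emph{$p$-th bracket} is
\begin{equation}\label{bracket}
\{f,g\}_p=\sum_{\substack{f=uwv,\ g=u'w'v'\\ |w|=|w'|=p}}(w,w')\;u'\,v\,\kappa\,u\,v',
\end{equation}
where $u,v,u',v'$ may be empty.
\end{definition}

Thus $\{f,\cdot\}_p$ removes a subword $w'$ from $g$ and inserts $v\kappa u$ in its place. For fixed shapes and positions of the cuts, each term is a contraction followed by a permutation of tensor factors. Both operations therefore extend to bounded bilinear maps on $T^n(K)\times T^m(K)$. Taking adjoints in \eqref{bracket} gives
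\begin{equation}\label{adjoint}
(\{f,g\}_p)^*=\{f^*,g^*\}_p .
\end{equation}
When $K=K_1$, the first bracket is built by the same Leibniz rules as the double brackets of Van den Bergh \cite{VdB}, with a symmetric form replacing the antisymmetric one.

The next identity is a form of the biproduct formula of \cite{BC}. Let $\mathcal I$ be the $L^2$-isometry defined by $\mathcal I(\eta\kappa\xi)=I(\xi)\otimes I(\eta)$ for $\xi,\eta\in T(H)$.

\begin{lemma}\label{gradient}
For $f,g\in T(H)$, put $\Delta_fg=\sum_{p\geq1}p\,\{f,g\}_p$. Then
\[
\Gamma\big(I(f),I(g^*)\big)=\mathcal I(\Delta_fg).
\]
In particular, if $f=f^*$, then $\Gamma(I(f),I(g))=0$ if and only if $\Delta_fg=0$. If $f$ and $g$ are both homogeneous and mirror-symmetric, then
\begin{equation}\label{normgamma}
\norm{\Gamma(I(f),I(g))}_{L^2(\mathscr M)}^2=\sum_{p\geq1}p^2\norm{\{f,g\}_p}^2 .
\end{equation}
\end{lemma}

\begin{proof}
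By continuity, we may take $f$ and $g$ to be words in the first identity. Then
\[
\Gamma\big(I(f),I(g^*)\big)=\sum_{f=u_0xv_0,\ g=u_0'yv_0'}(x,y)\,I(u_0)I(v_0')\otimes I(u_0')I(v_0),
\]
where $x$ and $y$ are letters. Expand the two products by \eqref{product}. The term with contractions of orders $q$ and $r$ pairs the $q$ letters before $x$ with the $q$ letters after $y$, and the $r$ letters after $x$ with the $r$ letters before $y$. It is the image under $\mathcal I$ of a term of \eqref{bracket} with $p=q+r+1$. Each term of \eqref{bracket} occurs $p$ times, once for each position of $x$ in $w$. The second assertion follows from \eqref{adjoint}. The third holds because, for homogeneous $f$ and $g$, the brackets have distinct weights.
\end{proof}

\subsection{Quiver structures}

\begin{definition}
A \emph{quiver structure} on an alphabet $K$ is an orthogonal decomposition
\[
K=K^{00}\oplus K^{01}\oplus K^{10}\oplus K^{11}
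\]
into graded closed subspaces such that conjugation maps $K^{ab}$ onto $K^{ba}$. A letter of $K^{ab}$ is an \emph{arrow} from $a$ to $b$. A \emph{path} is a nonempty word of arrows, each starting where the previous one ends. A \emph{loop at $a$} is a path from $a$ to $a$. We write $\Lambda_a\subset T(K)$ for the sum over $n\geq1$ of the closed spans of the loops at $a$ of weight $n$.
\end{definition}

Words of arrows span a dense subspace of each $T^n(K)$. An arrow from $b$ to $a$ has zero pairing with every arrow that does not go from $a$ to $b$. This gives the following rule.
\begin{itemize}
\item[(R)] If $w$ is a path from $b$ to $a$, and $w'$ is a word of arrows with $(w,w')\neq0$, then $w'$ is a path from $a$ to $b$.
\end{itemize}
Lemma \ref{loops} below deduces from (R) that loops at $0$ are free from loops at $1$.

\section{Criteria for freeness}

\subsection{Criterion in terms of brackets}
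The following algebraic statement underlies all our positive results. It constructs a quiver structure from the vanishing of brackets.

\begin{theorem}\label{structure}
Let $K$ be an alphabet and let $\mathcal F\subset T(K)$ be a set of homogeneous elements of positive weights such that $f=f^*$ for all $f\in\mathcal F$. For $m\geq1$, let
\[
\mathcal G^m=\big\{g\in T^m(K)\colon \{f,g\}_p=0\text{ for all }f\in\mathcal F\text{ and all }p\text{ with }K_p\neq\{0\}\big\}.
\]
Then there is a quiver structure on $K$ for which $\mathcal F\subset\Lambda_0$ and $\mathcal G^m\subset\Lambda_1$ for every $m\geq1$.
\end{theorem}

\begin{proof}
Let $L$ be the closed span of the slices, in the first tensor factor, of all components $g_\bm$ of all elements $g$ of all the $\mathcal G^m$. This is a graded subspace of $K$. Let $P$ be the orthogonal projection onto $L$. By \eqref{adjoint}, each $\mathcal G^m$ is stable under adjoints. Hence, for $g\in\mathcal G^m$ and $\bm=(m_1,\ldots,m_s)$,
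\begin{equation}\label{ends}
P^{(1)}g_\bm=g_\bm=\bar P^{(s)}g_\bm .
\end{equation}
The space $L$ will be the space of arrows starting at $1$.

\medskip\noindent\emph{Step 1.} We show that, for $f\in\mathcal F$ and every shape $\bn=(n_1,\ldots,n_r)$,
\begin{equation}\label{match}
\bar P^{(i)}f_\bn=P^{(i+1)}f_\bn\qquad(0\leq i\leq r),
\end{equation}
with the convention $\bar P^{(0)}=P^{(r+1)}=0$.

Fix $f\in\mathcal F$, of weight $n$. Let $Q=1-P$ on $K$ and $Q\kappa=\kappa$. We first prove, for all $\bn$ and $1\leq i\leq r$, that
\begin{equation}\label{half}
\bar P^{(i)}Q^{(i+1)}(f_\bn\kappa)=0 .
\end{equation}
We argue by induction on $p=n_i$. Suppose that \eqref{half} holds whenever $n_i<p$, which is vacuous for $p=1$. We may assume $K_p\neq\{0\}$. Take $g\in\mathcal G^m$ and apply $Q$ to the first letter in the identity $\{f,g\}_p=0$. The left-hand side is a finite sum of terms, indexed by shapes $\bn,\bm$ and by the positions of $w$ and $w'$ in \eqref{bracket}.

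If $u'$ is not empty, the first letter of the term is the first letter of $g_\bm$. Then $Q$ annihilates the term, by \eqref{ends}.

Suppose that $u'$ is empty, and let $i$ be the position of the last letter of $w$. The operator $Q$ acts on the first letter of $v\kappa$, which is letter $i+1$ of $f_\bn\kappa$. Letter $i$ is paired with the first letter of $g_\bm=P^{(1)}g_\bm$. Since $(x,Py)=(\bar Px,y)$, the term is a linear function of $\bar P^{(i)}Q^{(i+1)}(f_\bn\kappa)$. If $w$ has at least two letters, then $n_i<p$ and the term vanishes by the induction hypothesis.

The remaining terms are indexed by the triples $(\bn,i,\bm)$ with $n_i=m_1=p$. They are mutually orthogonal. Indeed, the part of such a term to the left of $\kappa$ has the shape of $v$. As $f$ is homogeneous, this determines $|u|=n-p-|v|$. The shape of the part to the right of $\kappa$ then determines the shapes of $u$ and $v'$, and so the whole triple.

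Each remaining term is therefore zero. Up to a permutation of factors, it is the contraction of factor $i$ of $Q^{(i+1)}(f_\bn\kappa)$ with factor $1$ of $g_\bm$. Thus $(x,y)=0$ for every slice $x$ of the former tensor in factor $i$ and every slice $y$ of the latter in factor $1$. As $g$ and $\bm$ vary, the vectors $y$ span a dense subspace of $L\cap K_p$. Hence $\bar Px=0$, and \eqref{half} follows.

Identity \eqref{half} says that $\bar P^{(r)}f_\bn=0$ and that $\bar P^{(i)}f_\bn=\bar P^{(i)}P^{(i+1)}f_\bn$ for $1\leq i<r$. Apply it to the reversed shape and take adjoints, using $f=f^*$. This gives $P^{(1)}f_\bn=0$ and $P^{(i+1)}f_\bn=\bar P^{(i)}P^{(i+1)}f_\bn$ for $1\leq i<r$. Together these identities prove \eqref{match}.

\medskip\noindent\emph{Step 2.} We show that $P$ and $\bar P$ commute. Operators acting on different tensor factors commute, so \eqref{match} yields, for $1\leq i\leq r$,
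\[
P^{(i)}\bar P^{(i)}f_\bn=P^{(i+1)}P^{(i)}f_\bn=P^{(i+1)}\bar P^{(i-1)}f_\bn=\bar P^{(i-1)}\bar P^{(i)}f_\bn=\bar P^{(i)}P^{(i)}f_\bn .
\]
Hence $P\bar P-\bar PP$ vanishes on the closed span $V$ of the spaces $V(f)$, $f\in\mathcal F$. The space $V$ is graded and stable under conjugation. A letter orthogonal to $V$ has zero brackets with $\mathcal F$, so it belongs to $L$, and so does its conjugate. Thus $P=\bar P=1$ on $V^\perp$, and the commutator vanishes on all of $K$.

Put $P_1=P$ and $P_0=1-P$, and let $K^{ab}$ be the range of $P_a\bar P_b$. This is a quiver structure. The projection $P$ selects the arrows starting at $1$, and $\bar P$ selects those ending at $1$. Therefore \eqref{match} says exactly that $\mathcal F\subset\Lambda_0$.

\medskip\noindent\emph{Step 3.} We show that $\mathcal G^m\subset\Lambda_1$. A nonzero word of arrows is, in a unique way, a concatenation of maximal paths, which we call its \emph{blocks}. Its \emph{pattern} is the list $\pi=(\pi_1,\ldots,\pi_t)$, where $\pi_s=(a_s,l_s,b_s)$ records the starting point, weight and end point of the $s$-th block. By maximality, $b_s\neq a_{s+1}$. Let $\Pi_{(a,l,b)}$ be the closed span of the paths from $a$ to $b$ of weight $l$. There is an orthogonal decomposition
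\[
T^m(K)=\bigoplus_\pi\Pi_{\pi_1}\otimes\cdots\otimes\Pi_{\pi_t},
\]
and we write $g=\sum_\pi g^\pi$ accordingly.

Regard $\kappa$ as an arrow from $0$ to $0$. Consider a nonzero term of \eqref{bracket} in which $uwv$ is a loop at $0$ and $u'w'v'$ is a word of arrows. If $w$ goes from $b$ to $a$, then $w'$ is a path from $a$ to $b$ by (R), so it lies inside one block. The word $v\kappa u$ which replaces it is also a path from $a$ to $b$. Since $\mathcal F\subset\Lambda_0$, we obtain the following property for $f\in\mathcal F$ of weight $n$ and any $p\geq1$.
\begin{itemize}
\item[(B)] The operator $\delta=\{f,\cdot\}_p$ acts on $\Pi_{\pi_1}\otimes\cdots\otimes\Pi_{\pi_t}$ as $\delta_1+\cdots+\delta_t$, where $\delta_s$ applies $\delta$ to the $s$-th factor. The operator $\delta_s$ preserves the number of blocks and their starting and end points. It places $\kappa$ in block $s$ and adds $n-2p+1$ to the weight of that block.
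\end{itemize}
The pair $(\pi,s)$ can thus be read from the pattern of $\delta_sg^\pi$ and the block containing $\kappa$. Consequently, the vectors $\delta_sg^\pi$ are mutually orthogonal.

Now let $g\in\mathcal G^m$ and suppose that $g^\pi\neq0$. By orthogonality, $\delta_sg^\pi=0$ for every $s$, every $f\in\mathcal F$ and every $p$ with $K_p\neq\{0\}$. So all slices of $g^\pi$ in the factor $\Pi_{\pi_s}$ belong to $\mathcal G^{l_s}$. One of them is nonzero, and \eqref{ends} applied to it gives $a_s=b_s=1$. This holds for every $s$, whereas $b_s\neq a_{s+1}$. Hence $t=1$ and $g^\pi\in\Lambda_1$.
\end{proof}

\subsection{Criterion in terms of free Malliavin gradients}
We can now answer the question raised in the introduction.

\begin{theorem}\label{main}
Let $F_\alpha=I_{n_\alpha}(f_\alpha)$ be a family of Wigner integrals with $n_\alpha\geq1$ and mirror-symmetric kernels, and let
\[
\mathscr C=\{G\in\mathscr W\colon\langle\nabla F_\alpha,\nabla G\rangle=0\text{ for all }\alpha\}.
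\]
There is a quiver structure on $H$ such that every $f_\alpha$ lies in $\Lambda_0$ and $\mathscr C\subset I(\C\oplus\Lambda_1)$. The unital $*$-algebras generated by $\{F_\alpha\}$ and by $\mathscr C$ are free.
\end{theorem}

\begin{proof}
Apply Theorem \ref{structure} with $K=K_1=H$ and $\mathcal F=\{f_\alpha\}$. In this case $\mathcal G^m$ is defined by the first bracket alone. Let $I(g)\in\mathscr C$, so that $\Delta_fg=0$ for all $f\in\mathcal F$ by Lemma \ref{gradient}. Write $g=g'+h$, with $g'\in\C\oplus\Lambda_1$ and $h$ orthogonal to $\C\oplus\Lambda_1$.

By (B), $\Delta_fg'$ lies in the closed span of the loops at $1$, and $\Delta_fh$ is orthogonal to all such loops. Hence $\Delta_fh=0$. Suppose that $h\neq0$, and let $h_m$ be its nonzero component of highest order. If $f\in\mathcal F$ has order $n$, the component of $\Delta_fh$ of weight $n+m-1$ is $\{f,h_m\}_1$. Therefore $h_m\in\mathcal G^m\subset\Lambda_1$, a contradiction. Thus $g\in\C\oplus\Lambda_1$, and Lemma \ref{loops} gives the freeness.
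\end{proof}

\begin{corollary}\label{pairwise}
Self-adjoint Wigner integrals $F_1,\ldots,F_d$ of arbitrary positive orders with pairwise orthogonal gradients are free.
\end{corollary}

\begin{proof}
By Theorem \ref{main}, each $F_i$ is free from the algebra generated by the others. The claim follows by induction from the associativity of freeness.
\end{proof}

The sufficient condition for mirror-symmetric kernels in \cite[Section 3.1]{BN} asks that $f\cont{1}g$ vanish after all permutations of the variables of $f$ and of $g$. This is equivalent to $V(f)\perp V(g)$. The next example shows that Theorem \ref{main} cannot be reduced to that condition.

\begin{example}\label{linked}
Choose $x,y,z\in H$ such that $x,\bar x,y,\bar y,z,\bar z$ are orthonormal. Then $X=I_1(x)$, $Y=I_1(y)$ and $Z=I_1(z)$ are free circular elements. For $m\geq2$, let
\[
f=\bar xx-\bar yy+\bar zz-z\bar z,\qquad g=xz^{m-2}\bar y+y\bar z^{m-2}\bar x,
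\]
so that
\[
I_2(f)=X^*X-Y^*Y+Z^*Z-ZZ^*,\qquad I_m(g)=XZ^{m-2}Y^*+Y(Z^*)^{m-2}X^* .
\]
The map $\delta=\{f,\cdot\}_1$ is a derivation for concatenation, with $\delta x=x\kappa$, $\delta z=z\kappa-\kappa z$ and $\delta\bar y=-\kappa\bar y$. The sum $\delta(xz^{m-2}\bar y)$ telescopes to zero, so $\delta g=0$ by \eqref{adjoint}. Moreover $\{f,g\}_2=0$, because no two consecutive letters in $g$ are conjugate. The gradients are therefore orthogonal. However $V(g)\subset V(f)$, with equality for $m\geq3$.

Here $f$ has the form of a quiver moment map at one vertex (compare \cite{VdB}), and $g$ is an invariant of the corresponding group action. For $m=2$, the Wiener-It\^o integrals of the same kernels are $|\zeta|^2-|\zeta'|^2$ and $2\operatorname{Re}(\zeta\overline{\zeta'})$, where $\zeta,\zeta'$ are independent standard complex Gaussian variables. These have orthogonal gradients and are not independent.
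\end{example}

\begin{remark}\label{converse}
The converse of Corollary \ref{pairwise} is false. If $x$ is declared to be an arrow from $1$ to $0$, then $\bar xx$ and $x\bar x$ are loops at different vertices, so $I_2(\bar xx)$ and $I_2(x\bar x)$ are free. Yet $\{\bar xx,x\bar x\}_1=2x\kappa\bar x\neq0$.
\end{remark}

\subsection{Characterization in terms of linear supports}
The cancellations in Example \ref{linked} require complex kernels. When one of the two variables has real kernels, we can describe all pairs with orthogonal gradients, and neither variable needs to lie in a fixed chaos.

\begin{theorem}\label{real}
Let $F=I(f)$ and $G=I(g)$ be finite sums of Wigner integrals. Assume that $F$ is self-adjoint and has real-valued kernels. Then $\langle\nabla F,\nabla G\rangle=0$ if and only if $V(f)\perp V(g)$. In that case, $F$ and $G$ are free.
\end{theorem}

\begin{proof}
The space $V(f)$ is stable under conjugation. If $V(f)\perp V(g)$, all brackets vanish, and freeness follows from Lemma \ref{loops} with $H^{00}=V(f)$ and $H^{11}=V(f)^\perp$.

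For the converse, we first treat a homogeneous statement. Let $f_n\in H^{\otimes n}$ be real and mirror-symmetric, and let $h\in H^{\otimes m}$, with $n,m\geq1$. We claim that
\begin{equation}\label{homreal}
\{f_n,h\}_1=0\quad\Longrightarrow\quad V(f_n)\perp V(h).
\end{equation}
Indeed, for $\mathcal F=\{f_n\}$ the spaces $\mathcal G^m$ are stable under pointwise complex conjugation. So $P=\bar P$ in the proof of Theorem \ref{structure}, and $H^{01}=H^{10}=\{0\}$. It follows that $V(f_n)\subset H^{00}$ and $V(h)\subset H^{11}$.

Assume now that $\Delta_fg=0$ with $g\neq0$. We use induction on the highest order $n$ occurring in $f$, the case of a constant $f$ being trivial. Let $V=V(f_n)$. Decompose $f=\sum f_{a,b}$ and $g=\sum g_{c,d}$, where the first index counts the letters in $V$ and the second those in $V^\perp$. Note that $f_{a,b}=0$ unless $(a,b)=(n,0)$ or $a+b\leq n-1$. Let $(r,q)$ be the lexicographically largest pair with $g_{r,q}\neq0$, and suppose that $r\geq1$.

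Consider a term of $\Delta_fg$ coming from $f_{a,b}$ and $g_{c,d}$, in which $w$ has $i$ letters in $V$ and $j$ letters in $V^\perp$, with $i+j\geq1$. Not counting $\kappa$, its bidegree is $(a+c-2i,\,b+d-2j)$. Suppose that this equals $(n+r-2,q)$.
\begin{itemize}
\item If $i\geq1$, then $a=n$, $c=r$ and $i=1$. Hence $b=j=0$ and $d=q$.
\item If $i=0$, then $b\geq j\geq1$, so $a\leq n-2$. This forces $a=n-2$, $c=r$, $b=j=1$ and $d=q+1$, which the choice of $(r,q)$ excludes.
\end{itemize}
The component of $\Delta_fg$ of this bidegree is therefore $\{f_n,g_{r,q}\}_1$, and it vanishes. By \eqref{homreal} we get $V(g_{r,q})\perp V$, contradicting $r\geq1$.

Hence $V(g)\perp V(f_n)$. In particular $\Delta_{f_n}g=0$, so $\Delta_{f-f_n}g=0$, and the induction hypothesis applies to $f-f_n$.
\end{proof}

\section{A criterion for asymptotic freeness}

The projection $P$ used above does not depend continuously on the kernels, so Corollary \ref{pairwise} does not pass directly to limits. We take the limit of the kernels first, and build the quiver afterwards. A sequence such as $k^{-1/2}\sum_{i\leq k}e_i\otimes e_i$, with $(e_i)$ orthonormal, then becomes a single letter of weight two. This is the reason for allowing weights in Theorem \ref{structure}.

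\begin{theorem}\label{asymp}
Fix positive integers $n_1,\ldots,n_d$. For $1\leq i\leq d$, let $\{f_k^i\colon k\geq1\}\subset L^2(\R_+^{n_i})$ be mirror-symmetric kernels such that
\[
\big(I_{n_1}(f_k^1),\ldots,I_{n_d}(f_k^d)\big)\overset{\rm law}{\longrightarrow}(F_1,\ldots,F_d)\qquad\text{as }k\to\infty .
\]
Assume that, for all $i\neq j$,
\[
\big\langle\nabla I_{n_i}(f_k^i),\nabla I_{n_j}(f_k^j)\big\rangle\longrightarrow0\qquad\text{in }L^2(\mathscr M).
\]
Then $F_1,\ldots,F_d$ are free.
\end{theorem}

\begin{proof}
The second moments converge, so the kernels are bounded in $L^2$. Let $K$ be the alphabet given by Lemma \ref{ultra}, and let $f^i\in T^{n_i}(K)$ be the class of the sequence $(f_k^i)_k$. Then $(f^i)^*=f^i$. By \eqref{product} and Lemma \ref{ultra}(i), the joint moments of $F_1,\ldots,F_d$ are those of $f^1,\ldots,f^d$ in the algebra $(T(K),\bullet,\tau)$ defined at the beginning of Section 6.

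By \eqref{normgamma} and Lemma \ref{ultra}(ii), we have $\{f^i,f^j\}_p=0$ for all $p\geq1$ and $i\neq j$. Fix $i$. Theorem \ref{structure} with $\mathcal F=\{f^i\}$ gives a quiver structure on $K$ such that $f^i\in\Lambda_0$ and $f^j\in\Lambda_1$ for all $j\neq i$. By Lemma \ref{loops}, $F_i$ is free from the algebra generated by the other $F_j$. We conclude as in Corollary \ref{pairwise}.
\end{proof}

\begin{remark}
The sufficient condition for mirror-symmetric kernels in \cite[Section 4.1]{BN} requires all contractions of all permuted kernels to tend to zero. It implies our hypothesis, and is strictly stronger even for real kernels. To see this, let $x,y,e_1,e_2,\ldots$ be real and orthonormal, and set
\[
f_k=k^{-1/2}\sum_{i\leq k}e_ixe_i,\qquad g_k=k^{-1/2}\sum_{i\leq k}e_iye_i .
\]
Then $\norm{\{f_k,g_k\}_1}\leq4k^{-1/2}$ and the other brackets vanish. On the other hand, contracting the two outer variables of $f_k$ with those of $g_k$ gives $x\otimes y$ for every $k$.
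\end{remark}

\section{Counterexamples outside a fixed chaos}

\subsection{Sums of two chaoses}
Theorem \ref{main} assumes that one variable lies in a fixed chaos, and Theorem \ref{real} that one variable has real kernels. A translate of Example \ref{linked} shows that freeness can fail when neither assumption holds.

\begin{proposition}
With $X$ and $Y$ as in Example \ref{linked}, the self-adjoint variables
\[
F=(X+1)^*(X+1)-Y^*Y,\qquad G=(X+1)Y^*+Y(X+1)^*
\]
have orthogonal gradients and are not free.
\end{proposition}

\begin{proof}
We have $F=I(f)$ and $G=I(g)$, with $f=(\bar x+1)(x+1)-\bar yy$ and $g=(x+1)\bar y+y(\bar x+1)$. The derivation $\delta=\{f,\cdot\}_1$ satisfies $\delta(x+1)=(x+1)\kappa$ and $\delta\bar y=-\kappa\bar y$, so $\delta g=0$. Also $\{f,g\}_2=0$. Hence $\Gamma(F,G)=0$.

By \eqref{product}, the kernels of $G^2$ of orders one and two are $x+\bar x$ and $x\bar x+y\bar y+(y+\bar y)(y+\bar y)$. Those of $F$ are $x+\bar x$ and $\bar xx-\bar yy$. Therefore
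\[
\varphi(FG^2)-\varphi(F)\varphi(G^2)=2-1\neq0. \qedhere
\]
\end{proof}

\subsection{Infinite chaos expansions}
For infinite expansions, even real kernels do not help. Let $(e_j)$ be an orthonormal basis of $H$ made of real functions, and let $s_j=I_1(e_j)$. A \emph{real polynomial} is a non-commutative polynomial in the $s_j$ with real coefficients. Its kernels are real-valued. For polynomials,
\[
\Gamma(F,G)=\sum_j\partial_jF\,\sharp\,(\partial_jG)^*,
\]
where $\partial_j$ is the derivation with $\partial_js_i=\delta_{ij}\,1\otimes1$. In this subsection and in Lemma \ref{wiggle}, $\norm{\cdot}$ is the operator norm. The proof below adapts Nash's iteration for $C^1$ isometric embeddings \cite{Na}.

\begin{proposition}
Let $F_0$ and $G_0$ be self-adjoint real polynomials and let $\varepsilon>0$. There exist bounded self-adjoint $F$ and $G$ in the domain of the closure of $\nabla$, with real-valued kernels, such that
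\[
\norm{F-F_0}\leq\varepsilon,\qquad\norm{G-G_0}\leq\varepsilon,\qquad\langle\nabla F,\nabla G\rangle=0 .
\]
For $F_0=G_0=s_1$ and $\varepsilon$ small, $F$ and $G$ are correlated, hence not free.
\end{proposition}

\begin{proof}
For a polynomial $F$, let $[F]=\norm{\Gamma(F,F)}^{1/2}$. This is the operator norm of the row $(\partial_jF)_j$, and it dominates the norm of $\nabla F$ in $\mathscr B_2$. Choose $\rho_0>0$ with $\norm{\Gamma(F_0,G_0)}\leq\rho_0^2$, and let $\rho_k=2^{-k}\rho_0$.

Suppose that $F_k$ and $G_k$ are self-adjoint real polynomials and that $\gamma=\Gamma(F_k,G_k)$ has norm at most $\rho_k^2$. Write $\gamma=\sum_iA_i\otimes B_i$, a finite sum in which $A_i,B_i$ are real polynomials in the variables of $F_k$ and $G_k$. By Lemma \ref{gradient} and \eqref{adjoint}, $\gamma$ is invariant under the antilinear map $A\otimes B\mapsto B^*\otimes A^*$. Given $\eta\in(0,1)$, take $\Phi$ as in Lemma \ref{wiggle}, in variables not yet used, and set
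\[
F_{k+1}=F_k-\rho_k^{-1}\sum_iA_i\Phi B_i,\qquad G_{k+1}=G_k+\rho_k\Phi .
\]
These are self-adjoint real polynomials. For each of the finitely many old variables,
\[
\partial_jF_{k+1}=\partial_jF_k+O(\eta),\qquad\partial_jG_{k+1}=\partial_jG_k,
\]
with constants independent of $\eta$ and $\Phi$. For the new variables,
\[
\partial_jF_{k+1}=-\rho_k^{-1}\gamma\,\sharp\,\partial_j\Phi,\qquad\partial_jG_{k+1}=\rho_k\,\partial_j\Phi .
\]
Hence $\Gamma(F_{k+1},G_{k+1})=\gamma-\gamma\,\sharp\,\Gamma(\Phi,\Phi)+O(\eta)=O(\eta)$. For $\eta$ small enough, we get $\norm{\Gamma(F_{k+1},G_{k+1})}\leq\rho_{k+1}^2$ and
\[
[F_{k+1}-F_k]\leq2\rho_k,\qquad\norm{F_{k+1}-F_k}\leq2^{-k-1}\varepsilon,
\]
together with the same two bounds for $G_{k+1}-G_k$.

The sequences $F_k$ and $G_k$ thus converge in norm, and their gradients converge in $\mathscr B_2$. Their limits have the required properties, by continuity of the pairing.
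\end{proof}

We do not know whether Theorem \ref{main} remains true when $F$ lies in a fixed chaos and $G$ is an arbitrary bounded element of the domain of $\nabla$.

\section{Auxiliary results}

For an alphabet $K$, equip $T(K)$ with the product $f\bullet g=\sum_{p\geq0}f\cont{p}g$, and let $\tau(f)$ be the constant term of $f$. This product does not depend on the weights: it is the associative product of Wick words on the full Fock space over $K$. For $K=H$, formula \eqref{product} says that $I$ identifies $(T(H),\bullet,\tau)$ with $(\mathscr W,\varphi)$.

The first lemma is of a familiar type. It contains the freeness of $X^*X$ and $XX^*$ for a circular element $X$ (see \cite{NS}), and algebras of loops with a Wick product appear in \cite{GJS}.

\begin{lemma}\label{loops}
For any quiver structure on $K$, the spaces $\C\oplus\Lambda_0$ and $\C\oplus\Lambda_1$ are free $*$-subalgebras of $(T(K),\bullet,\tau)$.
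\end{lemma}

\begin{proof}
Adjoints and concatenations of loops at $a$ are loops at $a$. Let $uw$ and $w'v'$ be loops at $a$, with $w$ nonempty and $(w,w')\neq0$. By (R), $w'$ ends where $w$ starts, so $uv'$ is empty or a loop at $a$. Hence $\C\oplus\Lambda_a$ is a $*$-subalgebra, and its centered part is $\Lambda_a$.

If a word of arrows ends at $a$ and another starts at $1-a$, their contractions of positive order vanish, since the innermost pairing is zero. By induction, an alternating $\bullet$-product of elements of $\Lambda_0$ and $\Lambda_1$ equals their concatenation. This has no constant term.
\end{proof}

For the second lemma, fix a non-principal ultrafilter $\omega$ on $\mathbb N$. Let $E_n$ be the Hilbert space of bounded sequences $(f_k)$ in $H^{\otimes n}$, with inner product $\lim_\omega\langle f_k,g_k\rangle$, modulo null sequences. In particular $E_0=\C$. The idea of treating asymptotically indecomposable kernels as new variables has commutative predecessors, for instance in \cite{Ka,HMP}. We need it to be compatible with the brackets.

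\begin{lemma}\label{ultra}
There are an alphabet $K$ and unitary identifications $E_n=T^n(K)$, compatible with tensor products and adjoints, with the following properties. Let $f\in E_n$ and $g\in E_m$ be the classes of $(f_k)$ and $(g_k)$, and compute their contractions and brackets in $T(K)$. Then
\begin{enumerate}[(i)]
\item $f\cont{p}g$ is the class of $(f_k\cont{p}g_k)$, for all $0\leq p\leq n\wedge m$;
\item $\norm{\{f,g\}_p}\leq\lim_\omega\norm{\{f_k,g_k\}_p}$, for all $p\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The termwise tensor product defines an isometry from $E_i\otimes E_j$ into $E_{i+j}$. We denote its range by $E_iE_j$. The proof rests on the following fact.
\begin{itemize}
\item[(C)] Let $z\in E_{i+j}$ be orthogonal to $E_iE_j$, and let $(\xi_k)$ be a bounded sequence of kernels of a fixed order. Contract either the first $i$ or the last $j$ variables of $z_k$ against as many variables of $\xi_k$. The result tends to zero in $L^2$ along $\omega$.
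\end{itemize}
To prove (C), view $z_k$ as the kernel of an operator between $L^2(\R_+^j)$ and $L^2(\R_+^i)$. Its operator norm equals $|\langle z_k,x_k\otimes y_k\rangle|$ for suitable unit vectors $x_k,y_k$, so it tends to zero along $\omega$. Now use $\norm{AB}_{\rm HS}\leq\norm{A}_{\rm op}\norm{B}_{\rm HS}$.

Let $K_n$ be the orthogonal complement in $E_n$ of all the spaces $E_iE_{n-i}$ with $0<i<n$. The termwise adjoint preserves $K_n$ and serves as conjugation. By induction on $n$, the spaces $K_{n_1}\cdots K_{n_r}\cong K_{n_1}\otimes\cdots\otimes K_{n_r}$ with $n_1+\cdots+n_r=n$ span a dense subspace of $E_n$.

These spaces are mutually orthogonal. Indeed, after removing the common initial part of two distinct shapes, it suffices to check that $\langle xy,x'y'\rangle=0$ when $x\in K_i$, $x'\in K_{i'}$ and $0<i'<i$. In $\langle x_k\otimes y_k,x_k'\otimes y_k'\rangle$, the first $i'$ variables of $x_k$ are contracted against $\overline{x_k'}$, so (C) applies. Thus $E_n=T^n(K)$.

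Say that a word of weight $n$ is \emph{cut at $i$} if $i$ is a partial sum of its shape, the values $0$ and $n$ included. The space $E_iE_{n-i}$ is the closed span of the words cut at $i$, and all other words are orthogonal to it.

In (i), both sides are bounded and bilinear, so we may assume that $f$ and $g$ are words. If $f$ is cut at $n-p$ and $g$ is cut at $p$, choose representatives $f_k=u_k\otimes w_k$ and $g_k=w_k'\otimes v_k'$. The identity is then immediate. Otherwise $f\cont{p}g=0$ by definition, and $f_k\cont{p}g_k\to0$ along $\omega$ by (C).

For (ii), let $C_{ij}$ be the part of the $p$-th bracket with $|u|=i$ and $|u'|=j$, in either alphabet. We claim that
\begin{equation}\label{weak}
\langle C_{ij}(f,g),\eta\kappa\xi\rangle=\lim_\omega\,\langle C_{ij}(f_k,g_k),\eta_k\kappa\xi_k\rangle
\end{equation}
for all $\eta\in E_{j+n-i-p}$ and $\xi\in E_{i+m-j-p}$. Again we may assume that $f$ and $g$ are words. If $f$ is cut at $i$ and $i+p$, and $g$ is cut at $j$ and $j+p$, then \eqref{weak} is immediate on representatives that factor accordingly.

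If one of these four cuts is missing, the left-hand side of \eqref{weak} is zero. Let $\mathsf u,\mathsf w,\mathsf v,\mathsf u',\mathsf v'$ denote groups of real variables of the appropriate sizes, and let $\tilde{\mathsf w}$ be $\mathsf w$ in reverse order. The inner product on the right-hand side is the integral, over all these variables, of
\[
f_k(\mathsf u,\mathsf w,\mathsf v)\;g_k(\mathsf u',\tilde{\mathsf w},\mathsf v')\;\overline{\eta_k(\mathsf u',\mathsf v)}\;\overline{\xi_k(\mathsf u,\mathsf v')} .
\]
The missing cut corresponds to one of the groups $\mathsf u,\mathsf v,\mathsf u',\mathsf v'$. Integrate over this group first. By (C), the two factors containing it merge into one whose $L^2$ norm tends to zero along $\omega$. Each remaining variable occurs in exactly two of the three remaining factors. By the Cauchy-Schwarz inequality, the integral is at most the product of their $L^2$ norms in absolute value. This proves \eqref{weak}.

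Summing over $i$ and $j$, we see that $\{f,g\}_p$ is the orthogonal projection of the class of $(\{f_k,g_k\}_p)_k$ onto the closed span of the vectors $\eta\kappa\xi$. This gives (ii).
\end{proof}

The last lemma supplies the perturbations used in Section 5.

\begin{lemma}\label{wiggle}
For every $\eta>0$ there is a self-adjoint real polynomial $\Phi$, avoiding any prescribed finite set of the variables $s_j$, such that $\norm\Phi\leq\eta$ and $\norm{\Gamma(\Phi,\Phi)-1\otimes1}\leq\eta$.
\end{lemma}

\begin{proof}
Let $J$ be a set of $M$ allowed indices, and put $U_{q,j}=I_q(e_j^{\otimes q})$. On the full Fock space, the Wick formula \cite{BS} reads $U_{q,j}=\sum_{r=0}^q\ell_j^r(\ell_j^*)^{q-r}$, where the creation operators $\ell_j$ are isometries with orthogonal ranges. For $q\geq1$ and operators $B_j$ of norm at most one, it follows that
\begin{equation}\label{haag}
\Big\Vert\sum_{j\in J}U_{q,j}\otimes B_j\Big\Vert\leq2\sqrt M+q .
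\end{equation}
Indeed, the values $r=0$ and $r=q$ each contribute at most $\sqrt M$. Every other $r$ contributes at most $1$, since the summands then have orthogonal ranges and orthogonal initial spaces.

Set $\Phi=(NM)^{-1/2}\sum_{j\in J}U_{N,j}$. By \eqref{haag}, $\norm\Phi\leq2/\sqrt N+\sqrt{N/M}$. By Lemma \ref{gradient},
\[
\Gamma(\Phi,\Phi)=\sum_{q,l}c_{q,l}\,\frac1M\sum_{j\in J}U_{q,j}\otimes U_{l,j},
\]
where the finitely many coefficients $c_{q,l}$ depend only on $N$, and $c_{0,0}=1$. By \eqref{haag}, applied to either tensor factor, every term with $(q,l)\neq(0,0)$ tends to zero in norm as $M\to\infty$. It suffices to choose $N$ large, and then $M$ large.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} P. Biane and R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields} 112 (1998), 373--409.

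\bibitem{BC} S. Bourguin and S. Campese. Free quantitative fourth moment theorems on Wigner space. arXiv:1701.05414 (2017).

\bibitem{BN} S. Bourguin and I. Nourdin. Freeness characterizations on free chaos spaces. arXiv:1702.07427 (2017).

\bibitem{BTZ} S. Bourguin, C. A. Tudor and J. Zurcher. A quantitative independence criterion for multiple stochastic integrals. arXiv:2612.12100 (2026).

\bibitem{Ce} G. C\'ebron. A quantitative fourth moment theorem in free probability theory. \emph{Adv. Math.} 380 (2021).

\bibitem{CL} Z. Chen and X.-D. Li. Fourth-moment theorems for sums of multiple Wigner integrals. arXiv:2611.11415 (2026).

\bibitem{Di} C.-P. Diez. Free Malliavin-Stein-Dirichlet method: multidimensional semicircular approximations and chaos of a quantum Markov operator. arXiv:2211.07595 (2022).

\bibitem{GJS} A. Guionnet, V. F. R. Jones and D. Shlyakhtenko. Random matrices, free probability, planar algebras and subfactors. In \emph{Quanta of Maths}, Clay Math. Proc. 11 (2010), 201--239.

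\bibitem{HMP} R. Herry, D. Malicet and G. Poly. Limit distributions for polynomials with independent and identically distributed entries. Preprint (2024).

\bibitem{Ka} D. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. \emph{Ann. Probab.} 45 (2017), 1612--1679.

\bibitem{KNPS} T. Kemp, I. Nourdin, G. Peccati and R. Speicher. Wigner chaos and the fourth moment. \emph{Ann. Probab.} 40 (2012), 1577--1635.

\bibitem{Na} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60 (1954), 383--396.

\bibitem{NS} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

\bibitem{NPS} I. Nourdin, G. Peccati and R. Speicher. Multidimensional semicircular limits on the free Wigner chaos. arXiv:1107.5135 (2011).

\bibitem{NR} I. Nourdin and J. Rosi\'nski. Asymptotic independence of multiple Wiener-It\^o integrals and the resulting limit laws. \emph{Ann. Probab.} 42 (2014), 497--526.

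\bibitem{UZ} A. S. \"Ust\"unel and M. Zakai. On independence and conditioning on Wiener space. \emph{Ann. Probab.} 17 (1989), 1441--1453.

\bibitem{VdB} M. Van den Bergh. Double Poisson algebras. \emph{Trans. Amer. Math. Soc.} 360 (2008), 5711--5769.

\end{thebibliography}

\end{document}
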